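# Adaptive Density Estimation Under Independence Hypothesis: Minimax Rates in the Sample Size and the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Zeng (Results Math 76:196, 2021) bounded the $L^p$ risk for densities on $\mathbb R^d$ that split into Besov factors along a known partition of the coordinates. In their theorem $d$ is fixed and the rate is optimal up to logarithms. For blocks of bounded size and $1<p<\infty$, we determine the minimax relative $L^p$ risk up to constants that depend on neither $n$ nor $d$. A logarithmic gap remains only on some boundary hypersurfaces of the parameters. We also treat an unknown partition, which adds the term $d/\sqrt n$ for blocks of size two and $d\sqrt{\ln(ed)/n}$ for larger blocks. The estimators are adaptive. For fixed $d$, the logarithmic losses in the tail and dense zones disappear.

**Mathematics Subject Classification.** 62G07, 62G20, 62C20, 42C40.

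**Keywords.** Density estimation, Independence hypothesis, Growing dimension, Minimax rates, Besov spaces.

## 1. Introduction

Donoho et al. [9] showed that wavelet thresholding is nearly minimax for compactly supported densities in Besov balls. Without compact support, a slower rate appears for small $p$, as Juditsky and Lambert-Lacroix [12] found for Hölder classes. Goldenshluger and Lepski [11] described all the zones on $\mathbb R^d$, up to logarithmic factors.

These rates deteriorate with $d$, unless the coordinates form small independent groups. Lepski [13] exploited an unknown structure of this kind under sup-norm loss. Rebelles did so under pointwise loss [19], and under $L^p$ loss when smoothness is also measured in $L^p$ [18]. Cao and Zeng [3, Theorem 1.2] covered all Besov balls, with a known partition.

In these works the exponent of $n$ depends only on the blocks, but the constants depend on $d$. They therefore do not say how large $d$ may be, or what it costs not to know the partition. Related results exist for other losses: Pujol [17] gives Kullback–Leibler upper bounds under independence structure, and [2] describes the total variation distance between products. We know of no matching bounds in $(n,d)$ for the $L^p$ risk with $p>1$.

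This paper gives such bounds. The difficulty is that $\|f\|_p$ is carried by the law proportional to $f^p$, which for large $d$ may be almost singular to the law of the data. This has two consequences. Each factor must be estimated in a loss weighted by the unknown density. The product of the estimated factors is then multiplied by a scalar, whose estimation accounts for the whole cost of an unknown partition.

### 1.1. Multiresolution and Besov Spaces

Fix $p\in(1,\infty)$, an order $m\ge1$ and a bound $d_0\ge2$ on the block size. Let $0<s<m$, $r,q\in[1,\infty]$ and $M\geq1$. Constants, including those in $\lesssim$, $\gtrsim$ and $\sim$, may depend on these parameters. **They do not depend on $n$, $d$, the partition or the density**, unless we say so.

On $\mathbb R^\nu$, $\nu\le d_0$, we use dyadic cubes of level $j\ge0$, which have volume $v_j=2^{-j\nu}$. All polynomials have degree less than $m$ in each variable. Let $P_j$ be the orthogonal projection onto the functions that are polynomial on each cube of level $j$. This is the multiresolution of Alpert's wavelets [1]. On such a cube $Q$,

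$$P_jh(x)=v_j^{-1}\int_QK_Q(x,y)h(y)\,dy,\tag{1.1}$$

where $K_Q(x,\cdot)$ is a polynomial and $|K_Q|\lesssim1$.

Let $\mathcal B$ be the set of densities with $\|g\|_{B^s_{r,q}}\le M$ and $\|g\|_\infty\le M$. Whitney's theorem gives $\|g-P_jg\|_r\lesssim2^{-js}$ for $g\in\mathcal B$ (see [7]). Fix $\ell\le d_0$ and put $\sigma=s/\ell$. In dimension $\nu\le\ell$, every $g\in\mathcal B$ thus satisfies

$$\|g\|_\infty\lesssim1,\qquad\|g-P_jg\|_r\lesssim v_j^\sigma\quad(j\ge0).\tag{1.2}$$

So does every tensor product of members of $\mathcal B$ of total dimension at most $\ell$, because $P_j(g\otimes g')=P_jg\otimes P_jg'$.

### 1.2. Estimators and Selection Rule

We observe i.i.d. vectors $X_1,\dots,X_{3n}$, $n\ge3$, with density $f$ on $\mathbb R^d$. The factor $3$ does not affect any rate. For $J\subset\{1,\dots,d\}$, the marginal density of $X_{i,J}$ is denoted by $f_J$.

**A distance.** Let $\Sigma_k$ consist of the sums of at most $k$ terms, each a polynomial times the indicator of a dyadic cube. Let $\mathcal E_k$ consist of the sets $\bigcap_{i=1}^3\{u_i>c_i\}$ with $u_i\in\Sigma_k$ and $c_i\in\mathbb R$. Put

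$$\mathcal L(y)=1+\ln_+\frac1y,\qquad\omega_k(y)=\sqrt{\frac{y(k\mathcal L(y)+\ln n)}n},\qquad\Delta(\mu,\mu')=\sup_{k\ge1}\sup_{E\in\mathcal E_k}\left|\int_{\mu'(E)}^{\mu(E)}\frac{dy}{\omega_k(y)}\right|.$$

We identify densities with their measures. Clearly $\Delta$ satisfies the triangle inequality. Rational coefficients give the same supremum, so $\Delta$ is measurable in the data. Since $\omega_k$ increases and $\omega_k(y)/\sqrt y$ does not,

$$\frac{y-y'}{\omega_k(y)}\le\int_{y'}^y\frac{dz}{\omega_k(z)}\le\frac{2(y-y')}{\omega_k(y)}\qquad(0\le y'<y).\tag{1.3}$$

**A complexity.** For $a\ge0$, let $\Phi(a,u)=u^2(a+|u|)^{p-2}$, with $\Phi(0,0)=0$. To a density $g$ we attach numbers $V_g(a,b)$, indexed by a set $\mathcal D$ of pairs of integer powers of $2$. They will bound the measure of the set where the density is about $a$ and the error about $b$. Write $\Lambda_j=nb^2v_j/a$.

If $p\ge2$, let $\mathcal D=\{b\le a\le1\vee b\}$ and

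$$V_g(a,b)=\frac1a\wedge\inf_{j\ge0}\Big\{\sup_{j'\ge j}\big|\{|g-P_{j'}g|>b\}\big|+\big(a^{-1}e^{-\Lambda_j}+v_j\ln n\big)\mathbf 1_{\{\Lambda_j<\ln n\}}\Big\}.\tag{1.4}$$

If $p<2$, let $\mathcal D=\{b\le a/4\}$ and $V_g(a,b)=a^{-1}\wedge\inf V$. The infimum is over all $V>0$ for which some $k\ge0$ and $u\in\Sigma_k$ satisfy

$$\int\Big(\big|(g-\tfrac a4)_+-u_+\big|-\tfrac b8\Big)_+\le bV,\qquad\big(k\mathcal L(aV)+\ln n\big)\mathbf 1_{\{k\ge1\}}\le\frac{nb^2V}a.\tag{1.5}$$

In both cases define

$$\Psi_g(t)=\sum_{(a,b)\in\mathcal D}\Phi(a,b/t)V_g(a,b),\qquad T(g)=\inf\{t>0:\Psi_g(t)\le1/d\}.$$

**Step 1: the marginals.** Among the densities on $\mathbb R^\nu$ with $\|g\|_\infty\le\ln n$ and $T(g)<\infty$, fix a sequence of candidates that is dense for the metric $\|g-g'\|_1+|T(g)-T(g')|$. It exists because $L^1\times\mathbb R$ is separable. Let $A=A(p,m,d_0)$ be the constant of Lemma 2.1.

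For $|J|\le d_0$, let $\hat\mu_J$ be the empirical measure of $(X_{i,J})_{i\le n}$. Among the candidates with $\Delta(g,\hat\mu_J)\le A+2$, let $g_J$ be the first that minimizes $T$ to within $1/n$. If there is none, take the uniform density on the unit cube.

**Step 2: the partition.** If the partition $\mathcal P$ is known, set $\hat{\mathcal P}=\mathcal P$. Otherwise, for disjoint nonempty $J_1,J_2$ with $|J_1\cup J_2|\le d_0$, let $\hat\mu_{J_1,J_2}$ be the empirical measure of $(X_{i,J_1},X_{n+i,J_2})_{i\le n}$. Call $(J_1,J_2)$ *separated* if

$$\Delta(\hat\mu_{J_1'\cup J_2'},\hat\mu_{J_1',J_2'})\le2A\quad\text{for all nonempty }J_1'\subset J_1,\ J_2'\subset J_2.$$

Call a set of size at most $d_0$ *linked* if it is not the union of a separated pair. Let $\hat{\mathcal P}$ be the finest partition that keeps each linked set within one block. In either case put

$$G(x)=\prod_{U\in\hat{\mathcal P}}g_U(x_U).$$

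**Step 3: the scalar.** For $U\in\hat{\mathcal P}$, let $N_U$ be the least positive integer with $\int_{\{g_U>N_U\}}g_U^p\le\|g_U\|_p^p/(2d)$. Let

$$w_U=(g_U/N_U)^{p-1}\mathbf 1_{\{g_U\le N_U\}}\in[0,1].$$

For $S\subset\hat{\mathcal P}$ with $|S|\le d_0$, define

$$\hat\alpha_S=\frac1n\sum_{i=2n+1}^{3n}\prod_{U\in S}w_U(X_{i,U}),\qquad\hat\kappa_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\ln\hat\alpha_{S'}.$$

Put $\epsilon_n=\sqrt{(p+d_0)\ln n/n}$ and $\eta=2^{d_0+1}\epsilon_n/\min_S\hat\alpha_S$. The estimators for a known and an unknown partition are

$$\hat f_{\mathcal P}=\frac{\exp\big(\sum_{|S|=1}\hat\kappa_S\big)}{\prod_U\int w_Ug_U}\,G,\qquad\hat f=\frac{\exp\big(\sum_{|S|\le2}\hat\kappa_S+\sum_{3\le|S|\le d_0}\hat\kappa_S\mathbf 1_{\{|\hat\kappa_S|>\eta\}}\big)}{\prod_U\int w_Ug_U}\,G.\tag{1.6}$$

An estimator is set to zero if it is undefined, that is, if a block has more than $d_0$ elements or a required $\hat\alpha_S$ vanishes. None of $s,r,q,M,\ell$ is used.

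Several ideas here come from earlier work. Choosing the least complex function compatible with the data goes back to Nemirovski [15]. Distances over piecewise polynomial sets appear in [4, 6], following the method of [8]. Integrating over level sets of the error is the approach of [3, 11]. The choice between summing and thresholding in (1.6) follows the treatment of sparse linear functionals by Collier, Comminges and Tsybakov [5].

### 1.3. Main Results

Let $\mathcal F(\mathcal P)$ be the class of [3]: the densities $f=\prod_{I\in\mathcal P}f_I$ with all $f_I\in\mathcal B$. Let $\mathcal F_\ell$ consist of the densities that lie in $\mathcal F(\mathcal P)$ for some $\mathcal P$ with blocks of size at most $\ell$, and satisfy $f_J\in\mathcal B$ whenever $\emptyset\neq J\subset I\in\mathcal P$. This condition on marginals is the usual one for an unknown partition [13, 19].

Since $\|f\|_p$ is typically exponential in $d$, we use the relative risk

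$$\mathcal R(\tilde f,f)=\Big(E\Big[1\wedge\frac{\|\tilde f-f\|_p}{\|f\|_p}\Big]^p\Big)^{1/p}.$$

A superscript $+$ on a class adds the requirement $\|f_I\|_p\ge1/M$ for all $I\in\mathcal P$. Define

$$\gamma=\frac\sigma{2\sigma+1},\quad\theta=\frac{\sigma+1-1/r}{2\sigma+1},\quad p^\circ=\frac{p-1}\theta,\quad p^*=r(2\sigma+1),\quad\sigma'=\Big(\sigma-\frac1r\Big)_+.$$

Let $\beta=\sigma r/p$ if $\sigma r\le1$, and $\beta=(\sigma'+1/p)/(2\sigma'+1)$ otherwise. The rate is $\psi=\max_{i\le5}\psi_i$, where

$$\psi_1=d^{1/2}n^{-\gamma},\qquad\psi_2=d^{1/p^\circ}n^{-\gamma},\qquad\psi_3=d^{1/p^*}\Big(\frac{\ln(ed)}n\Big)^\gamma,$$

$$\psi_4=d^{1/p}n^{-\gamma p^\circ/p},\qquad\psi_5=d^{1/p}\Big(\frac{\ln n}n\Big)^\beta\mathbf 1_{\{p\ge p^*\}}.$$

Boundary cases carry a factor $\lambda=\lambda_1\lambda_2$:

- $\lambda_1=(\ln n)^{1/p}$ if $p\in\{p^\circ,p^*\}$, and $\lambda_1=1$ otherwise.
- $\lambda_2=(\ln(ed))^{2/\min\{2,p^\circ,p^*\}}$ if this minimum is attained more than once, and $\lambda_2=1$ otherwise.

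**Theorem 1.1.** *Let the blocks of $\mathcal P$ have size at most $\ell\le d_0$. There is $c>0$ such that, whenever $\lambda\psi\le c$,*

$$\sup_{f\in\mathcal F^+(\mathcal P)}\mathcal R(\hat f_{\mathcal P},f)\lesssim\lambda\psi.$$

*If $M$ is large enough and at least $\varrho d$ blocks have size $\ell$, then for all $n$ and $d$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F^+(\mathcal P)}\mathcal R(\tilde f,f)\gtrsim1\wedge\psi,$$

*with a constant that also depends on $\varrho>0$.*

The next theorem is the main result. Put $\chi=d/\sqrt n$ if $\ell=2$, and $\chi=d\sqrt{\ln(ed)/n}$ if $\ell\ge3$.

**Theorem 1.2.** *Let $2\le\ell\le d_0\wedge d$. There is $c>0$ such that, whenever $\lambda\psi+\chi\le c$,*

$$\sup_{f\in\mathcal F_\ell^+}\mathcal R(\hat f,f)\lesssim\lambda\psi+\chi.$$

*If $M$ is large enough, then for all $n$ and $d$,*

$$\inf_{\tilde f}\sup_{f\in\mathcal F^+_\ell}\mathcal R(\tilde f,f)\gtrsim1\wedge(\psi+\chi).$$

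Since $\mathcal R\le1$, the two minimax risks have exact orders $1\wedge\psi$ and $1\wedge(\psi+\chi)$ outside the boundary cases.

*Remark 1.1.* Take $r=1$ and $s=\ell$. As long as $\psi\le1$,

$$\psi\sim\begin{cases}d^{1/p}n^{-(p-1)/p},&1<p<3/2,\\ d^{1/(3p-3)}n^{-1/3},&3/2<p<5/3,\\ d^{1/2}n^{-1/3},&5/3<p<3,\\ d^{1/2}n^{-1/3}+(d\ln n/n)^{1/p},&p>3.\end{cases}$$

The transition at $p=5/3$ is invisible for fixed $d$. For $p=2$ and a known partition, consistent estimation is possible exactly when $d=o(n^{2/3})$. For an unknown partition, the condition becomes $d=o(\sqrt n)$ if $\ell=2$, and $d=o(\sqrt{n/\ln n})$ if $\ell\ge3$.

For fixed $d$, neither the truncation of the loss nor the lower bound on $\|f_I\|_p$ is needed.

**Corollary 1.3.** *Fix $d$, and let the largest block of $\mathcal P$ have size $\ell\le d_0$. For large $n$,*

$$E\|G-f\|_p^p\lesssim(\lambda_1\psi)^p,$$

*with a constant depending on $d$. This holds uniformly over $\mathcal F(\mathcal P)$ when $\mathcal P$ is known, and uniformly over $\mathcal F_\ell$ when it is not.*

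*Remark 1.2.* Let $\beta(p,\ell)$ be the exponent in [3, (1.12)]. For fixed $d$, we have $\psi\sim n^{-\beta(p,\ell)}$ if $p<p^*$, and $\psi\sim(\ln n/n)^{\beta(p,\ell)}$ otherwise. Hence Corollary 1.3 improves [3, Theorem 1.2] by the factor $(\ln n)^{1+p\beta(p,\ell)}$ in the tail zone $p^\circ<p$. In the rest of the range $p<p^*$ it gains $(\ln n)^{p\beta(p,\ell)}$. For $p>p^*$ the bounds agree, and Theorem 1.1 shows that the logarithm is necessary.

At $p=p^*$ our bound has one more factor $\ln n$, as in [11]. It is absent from the statement in [3], but display (4.4) there bounds by a single term a sum that has order $\ln n$ equal terms at $p=p^*$.

*Remark 1.3.* We do not claim that $\lambda$ is sharp. For instance, $p=r=2$ is a boundary case in which no logarithm is needed for fixed $d$ (see [18]). We also do not provide a fast algorithm for Step 1.

## 2. Oracle Inequality

This section bounds the error of Step 1 in the loss

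$$D_t(f,g)=\int\Phi\big(f,(g-f)/t\big),\qquad0<t\le1.$$

We use the following combination of Talagrand's inequality and the entropy bound for Vapnik–Chervonenkis (VC) classes [10, Chapter 3].

**Deviation inequality.** Let $\hat\mu$ be the empirical measure of $n$ i.i.d. observations from $\mu$. Let $\mathcal E$ be a countable class of sets of VC dimension at most $W\geq1$, with $\mu(E)\le y\le1$ on $\mathcal E$. With probability at least $1-e^{-x}$,

$$\sup_{E\in\mathcal E}|\hat\mu(E)-\mu(E)|\le C(\sqrt{y\epsilon}+\epsilon),\qquad\epsilon=\frac{W\mathcal L(y)+x}n,$$

where $C$ is absolute.

**Lemma 2.1.** *There is $A=A(p,m,d_0)$ such that $P\{\Delta(\hat\mu,\mu)>A\}\le n^{-p-d_0}$ for every probability measure $\mu$ on $\mathbb R^\nu$, $\nu\le d_0$.*

*Proof.* We first show that $\mathcal E_k$ has VC dimension $\lesssim k$. Fix $N\ge2k$ points. The nonempty traces of dyadic cubes on them are nested or disjoint, so there are at most $2N$ traces. A set in $\mathcal E_k$ involves at most $3k$ of them, which can be chosen in at most $(CN/k)^{3k}$ ways.

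Group the points by the smallest chosen trace containing them, if any. This gives at most $3k+1$ cells, and each $u_i-c_i$ agrees with one polynomial on each cell. By Sauer's lemma, a cell with $N'$ points carries at most $(N'+1)^{3m^\nu}$ patterns. By the arithmetic–geometric mean inequality, the total number of patterns is at most $(CN/k)^{Ck}$. This is less than $2^N$ once $N/k$ exceeds a constant.

Now apply the deviation inequality with $x=(p+d_0+2)\ln n$ to each pair $(k,y)$ such that $y\le1$ is a power of $2$ and $\omega_k(y)<y$. Such pairs have $k<n$ and $y>1/n$, so there are at most $n^2$ of them. With the required probability, for all these pairs,

$$|\hat\mu(E)-\mu(E)|\lesssim\omega_k(y)\quad\text{whenever }E\in\mathcal E_k,\ \mu(E)\le y.$$

Given $E\in\mathcal E_k$, let $y=\hat\mu(E)\vee\mu(E)$. If $\omega_k(y)\ge y$, the same bound is trivial. Otherwise it follows by rounding $y$ up to a power of $2$. We conclude by (1.3). □

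**Lemma 2.2.** *The function $\Phi(a,u)$ increases in $|u|$, and $\Phi(a,cu)$ lies between $c^2\Phi(a,u)$ and $c^p\Phi(a,u)$ for $c>0$. Also $|u|^p\lesssim a^p+\Phi(a,u)$. For nonnegative $f,g,g'$,*

$$D_t(f,g)\sim D_t(g,f),\qquad D_t(f,g')\lesssim D_t(f,g)+D_t(g,g'),$$

$$D_t(f\otimes g',g\otimes g')=\|g'\|_p^pD_t(f,g),\qquad\|f-g\|_p^p\lesssim t^p\big(\|f\|_p^p+D_t(f,g)\big).$$

*Proof.* The statements on $\Phi$ follow from its definition, and they give the last inequality. The identity follows by homogeneity. Next, $\Phi(a,u)\sim\Phi(a',u)$ whenever $|a-a'|\le|u|$. Since $t\le1$, this gives the symmetry. With $\delta=|f-g|\vee|g-g'|$, it also gives

$$\Phi\big(f,(g'-f)/t\big)\lesssim\Phi(f,\delta/t)\sim\Phi(g,\delta/t),$$

which proves the triangle inequality up to a constant. □

**Theorem 2.1.** *Let $f,g$ be densities on $\mathbb R^\nu$ with $\|f\|_\infty\le M'$, where $M'\geq1$, and $\Delta(f,g)\le4A+2$. Then, with constants depending on $M'$,*

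$$D_t(f,g)\lesssim\Psi_f(t)+\Psi_g(t)\qquad(0<t\le1).\tag{2.1}$$

*Consequently, if $\|f_J\|_\infty\le M'\le\ln n$ and $\Delta(\hat\mu_J,f_J)\le A$, then*

$$D_t(f_J,g_J)\lesssim1/d\quad\text{whenever }T(f_J)+2/n<t\le1.\tag{2.2}$$

*Proof.* Put $h=f-g$. We split $\{h\ne0\}$ into sets $S(a,b)$, $(a,b)\in\mathcal D$, on which $\Phi(f,h/t)\lesssim\Phi(a,b/t)$. Then (2.1) follows from

$$|S(a,b)|\lesssim V_f(a,b)+V_g(a,b).\tag{2.3}$$

*Case $p\ge2$.* Let $f^*(x)\le M'$ be the supremum of the means of $f$ over the dyadic cubes containing $x$. Let $R\ge4$ be a large constant. Assign to $x$ the dyadic $b$ with $Rb<|h(x)|\le2Rb$, and the least dyadic $a\ge b\vee(f^*(x)/M')$. The bound on $\Phi$ holds because $f\le f^*$ a.e. and $p\ge2$. Moreover $|S(a,b)|\le2/a$, by Markov's inequality if $a=b$ and by the weak type maximal inequality otherwise.

Fix $j$. Let $\mathcal Q$ be the finite family of cubes of level $j$ on which $f$ has mean at most $M'a$ and $\sup|P_jh|>(R-2)b$. Then

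$$S(a,b)\subset\{|f-P_jf|>b\}\cup\{|g-P_jg|>b\}\cup\bigcup_{Q\in\mathcal Q}Q.$$

Suppose that $\Lambda_j>1$ and $\mathcal Q\neq\emptyset$. Apply the layer cake formula to the positive and negative parts of $K_Q(x,\cdot)$ in (1.1). Each $Q\in\mathcal Q$ then contains a set $E_Q=Q\cap\{\text{polynomial}>0\}$ with $|\int_{E_Q}h|\ge cRbv_j$.

At least half of these integrals, say $k$ of them, have the same sign. The union $E$ of the corresponding sets lies in $\mathcal E_k$, and $\delta:=|\int_Eh|\ge cRbv_jk$. With $y=av_jk$, both $\int_Ef$ and $\int_Eg$ are at most $M'y+\delta$. By (1.3),

$$\frac{\delta^2}{M'+\delta/y}\le(4A+2)^2\omega_k(y)^2.$$

The left side increases with $\delta$, and $b\le a$. Therefore

$$\frac{c^2R^2}{M'+cR}\,\Lambda_j\le(4A+2)^2\Big(\mathcal L(y)+\frac{\ln n}k\Big).$$

Choose $R$ so large that this gives $4\Lambda_j\le\mathcal L(y)+(\ln n)/k$. Since $y\ge\Lambda_j/n>1/n$, it follows that $\Lambda_j<\ln n$. It also follows that either $k\le\ln n$ or $y\le e^{-\Lambda_j}$. Hence

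$$\Big|\bigcup_{Q\in\mathcal Q}Q\Big|\le2\big(a^{-1}e^{-\Lambda_j}+v_j\ln n\big)\mathbf 1_{\{\Lambda_j<\ln n\}}.$$

If $\Lambda_j\le1$, the right side is $\gtrsim1/a\gtrsim|S(a,b)|$ anyway. Taking for $j$ the larger of two near-minimizers in (1.4), one for $f$ and one for $g$, proves (2.3).

*Case $p<2$.* Assign to $x$ the dyadic numbers with $a/2<f\vee g\le a$ and $4b<|h|\le8b$. Then $f+|h|/t\sim a+b/t$, which gives the bound on $\Phi$. The argument below does not use $M'$, so by symmetry it suffices to treat $S=\{a/2<f\le a,\ h>b\}$. Clearly $|S|\le2/a$.

Conditions (1.5) persist when $V$ increases. Let $V$ satisfy them for both $f$ and $g$, with functions $u,u'\in\Sigma_k$, where $k$ is the larger of the two indices. Put $\bar f=(f-a/4)_+$, $\bar g=(g-a/4)_+$ and

$$\rho=\big(|\bar f-u_+|-b/8\big)_++\big(|\bar g-u'_+|-b/8\big)_+,\qquad E=\{a/8<u<a,\ u-u'>b/2\}.$$

Then $\int\rho\le2bV$, and $E\in\mathcal E_{2k}$ has finite measure. On $S$ we have $a/4<\bar f\le3a/4$ and $\bar f-\bar g>b$. So $S\cap\{\rho\le b/4\}\subset E$, and $|S\setminus E|\le8V$.

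On $E$ we have $\bar f-\bar g\ge b/4-\rho$. We also have $f\ge\bar f+a/4-3\rho$ there, because $f<a/4$ forces $\rho\ge3a/32$. Consequently, on $E$,

$$h\ge b/4-4\rho,\qquad f\le2a+\rho.$$

If $|E|>64V$, then $k\ge1$, $\int_Eh\ge b|E|/8$ and $\int_Eg\le\int_Ef\le3a|E|$. By (1.3), $b|E|\lesssim\omega_{2k}(3a|E|)$, so

$$nb^2|E|/a\lesssim k\mathcal L(aV)+\ln n\le nb^2V/a.$$

Thus $|E|\lesssim V$ in all cases, and (2.3) follows.

*Proof of (2.2).* Some candidate $g$ has $\|g-f_J\|_1\le1/n$ and $T(g)\le T(f_J)+1/n$. Since $\omega_k(y)\ge\sqrt{y/n}$, we have $\Delta(g,f_J)\le2$, so $g$ competes in Step 1. Hence $T(g_J)<t$ and $\Delta(f_J,g_J)\le2A+2$. Now apply (2.1). □

## 3. Two Propositions

The first proposition evaluates the complexity of a smooth density.

**Proposition 3.1.** *If a density $f$ satisfies (1.2) and $\lambda\psi\le1$, then $T(f)\lesssim\lambda\psi$.*

*Proof.* If $p^*\le p\vee2$, put $\bar p=p^*$. Otherwise fix $\bar p$ with $p\vee2<\bar p<\min\{p^*,(p\vee2)+1/\sigma\}$. Define the nonincreasing function

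$$H(z)=1\quad(z\le1),\qquad H(z)=\big(z^{-1}\ln^\gamma(ez)\big)^{\bar p}\quad(z>1).$$

Put $b_a=n^{-\gamma}a^{1-\theta}$ and $z=b/b_a$. Let $b_\infty=(\ln n/n)^{\sigma'/(2\sigma'+1)}$ if $p\ge2$, and $b_\infty=1$ if $p<2$.

*Step 1.* We show that $V_f(a,b)=0$ unless $a\lesssim1$ and $b\lesssim b_\infty$.

For $p<2$ and $a\ge4\|f\|_\infty$, take $k=0$ in (1.5).

For $p\ge2$, note that $\|f-P_jf\|_\infty\lesssim v_j^{\sigma'}$. This follows from boundedness if $\sigma'=0$, and otherwise by summing $\|P_{j+1}f-P_jf\|_\infty\lesssim v_j^{\sigma-1/r}$. Take the largest $j$ with $v_j\ge(\ln n/n)^{1/(2\sigma'+1)}$. If $b\ge Cb_\infty$, the sets in (1.4) are null and $\Lambda_j\ge nv_j(b\wedge b^2)\ge\ln n$, so $V_f(a,b)=0$. The remaining pairs have $a\le1\vee b\lesssim1$.

*Step 2.* For the remaining pairs we show that

$$V_f(a,b)\lesssim\frac{H(z)}a+\frac{a\ln n}{nb^2}\mathbf 1_{\{p<2,\ z>1\}}.\tag{3.1}$$

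As $V_f\le1/a$, we may assume that $z$ exceeds a large constant. Let $\bar v=(b_aa^{-1/r})^{1/\sigma}$ and $\tau_j=(v_j/\bar v)^\sigma/z$. Direct calculation gives

$$\Lambda_j=\frac{z^2v_j}{\bar v},\qquad\frac{v_j^\sigma}b=a^{-1/r}\tau_j,\qquad a\bar v=a^{2\theta}n^{2\gamma-1},\qquad\tau_0=\frac{a^{1/r}}b\gtrsim1.$$

In particular $\bar v\lesssim1$ and $\Lambda_0\gtrsim z^2$. Let $j_1$ be the largest level with $\Lambda_{j_1}\ge C_1\ln(ez)$, where $C_1=2\bar p/(1-2\gamma)$. Then

$$\Lambda_{j_1}\sim\ln(ez),\qquad\tau_{j_1}\sim\big(z^{-1}\ln^\gamma(ez)\big)^{2\sigma+1}.$$

For $j\ge j_1$, (1.2) implies

$$b^{-1}\int\big(|f-P_jf|-b/16\big)_+\lesssim H(z)/a.\tag{3.2}$$

Indeed, for $r<\infty$ the left side is $\lesssim(v_j^\sigma/b)^r=\tau_j^r/a$, and for $r=\infty$ it vanishes.

Let $p\ge2$, and use $j=j_1$ in (1.4). The first term is controlled by (3.2), and $e^{-\Lambda_{j_1}}\le H(z)$. If $\Lambda_{j_1}<\ln n$, then $z^{C_1}<n$, so

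$$av_{j_1}\ln n\lesssim n^{2\gamma-1}\ln n\lesssim z^{-\bar p}\le H(z).$$

This proves (3.1) for $p\geq2$.

Let $p<2$. Let $j_0$ be the least level with $\tau_{j_0}\le c_1$, for a small constant $c_1\le1$. Then $\tau_{j_0}\sim1$ and $j_0\le j_1$. For $j_0\le j<j_1$, put

$$\varepsilon_j=\tfrac1{64}\big((j-j_0+1)\wedge(j_1-j)\big)^{-2},\qquad\text{so that }\sum_j\varepsilon_j\le\tfrac1{16}.$$

Retain a cube $Q$ of level $j$ if $\sup_Q|P_{j+1}f-P_jf|>\varepsilon_jb$. Let $F$ be the sum of $P_{j_0}f$ and the details $(P_{j+1}f-P_jf)\mathbf 1_Q$ of the retained cubes. Then $|f-F|\le|f-P_{j_1}f|+b/16$.

Let $u=F-a/4$ on those cubes of level $j_0$ that contain a retained cube or satisfy $\sup P_{j_0}f>a/4$, and let $u=0$ elsewhere. Then $u_+=(F-a/4)_+$. By (3.2), the first condition in (1.5) holds for $V\ge CH(z)/a$.

We now count the terms of $u$. By (1.1), at most $C/(av_{j_0})$ cubes of level $j_0$ satisfy $\sup P_{j_0}f>a/4$. If $r=\infty$, no cube is retained when $c_1$ is small. If $r<\infty$, then (1.2) and the equivalence of norms on polynomials bound the number retained at level $j$ by

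$$C(j_1-j)^{2r}\,\tau_j^r/(av_j).$$

Put $\bar r=\bar p/(2\sigma+1)$. Then $\bar r\le r$ and $\sigma\bar r<1$. Thus $\tau_j^r\le\tau_j^{\bar r}$, and $\tau_j^{\bar r}/(av_j)$ increases geometrically in $j$. It has order $1/(av_{j_0})$ at $j_0$ and order $H(z)/(av_{j_1})$ at $j_1$. Hence $u\in\Sigma_k$ with $k\lesssim H(z)/(av_{j_1})$. For $aV\ge H(z)$ we get

$$k\mathcal L(aV)\lesssim k\Lambda_{j_1}\lesssim\frac{nb^2}a\cdot\frac{H(z)}a.$$

So (1.5) holds when $V$ is a large multiple of the right side of (3.1).

*Step 3.* Let $t=\lambda\psi$. By Lemma 2.2, it suffices to prove $\Psi_f(t)\lesssim1/d$.

For $p<2$ we have $\Phi(a,b/t)\le a^{p-2}b^2/t^2$, and for each $a$ there are $O(\ln n)$ values of $b$ with $z>1$. The last term of (3.1) therefore contributes $\lesssim\ln^2n/(nt^2)\lesssim1/d$, since $t\ge\psi_1$.

Put $x=tn^\gamma\ge1$ and $y=b_a/(ta)$, so that $a^{p-1}=(xy)^{-p^\circ}$. The first term of (3.1) contributes

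$$\sum_y(xy)^{-p^\circ}\sum_z\Phi(1,yz)H(z).\tag{3.3}$$

Both variables run over geometric progressions, with $y\gtrsim1/x$, $yz\le1/t$ and $z\lesssim n\wedge(b_\infty/b_a)$.

For $y>1/t$, the inner sum is $\lesssim t^{-p}$. These terms contribute $\lesssim t^{-p}n^{-\gamma p^\circ}=(\psi_4/t)^p/d$.

For $y\le1/t$, split the inner sum at $z=1$ and $z=1/y$. It is $\lesssim\Theta+\Gamma$, where

$$\Theta=\begin{cases}y^p,&y\ge1,\\ y^2+H(1/y),&y<1,\ p^*\ne2,\\ H(1/y)\ln(e/y),&y<1,\ p^*=2,\end{cases}\qquad\Gamma=\lambda_1^p(\ln n)^{\gamma p^*}y^p\Big(\frac{b_\infty}{b_a}\Big)^{p-p^*},$$

and $\Gamma$ is present only if $p\ge p^*$. In that case $(1-\theta)p^*=1+\sigma r$ and $b_\infty^{p-p^*}(\ln n/n)^{\gamma p^*}=(\ln n/n)^{\beta p}$. So $\Gamma$ contributes

$$\lambda_1^pt^{-p}\Big(\frac{\ln n}n\Big)^{\beta p}\sum_{a\lesssim1}a^{\sigma r}\lesssim\frac{(\lambda_1\psi_5/t)^p}d.$$

On $1\le y\le1/t$, the contribution of $\Theta$ is $x^{-p^\circ}\sum y^{p-p^\circ}$. It is $\lesssim x^{-p^\circ}+t^{-p}n^{-\gamma p^\circ}$ if $p\ne p^\circ$, and $\lesssim x^{-p}\ln n$ if $p=p^\circ$. Both are $\lesssim1/d$, since $t\ge\lambda_1(\psi_2\vee\psi_4)$.

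On $1/x\lesssim y<1$, the quantity $\Theta$ has order $y^{2\wedge p^*}$ times a power of $\ln(e/y)$. If $p^\circ<2\wedge p^*$, the sum is dominated by the terms with $y\sim1$. If $p^\circ>2\wedge p^*$ and $p^*\ne2$, it is dominated by those with $y\sim1/x$. In both cases it is

$$\lesssim x^{-p^\circ}+x^{-2}+H(x)\lesssim1/d,$$

because $x\ge x_0:=n^\gamma(\psi_1\vee\psi_2\vee\psi_3)$.

In the remaining cases $\min\{2,p^\circ,p^*\}$ is attained more than once, and the sum is $\lesssim\ln^2(ex)\,(x^{-p^\circ}+x^{-2}+H(x))$. Up to a constant, this function decreases in $x$. We have $x\ge\lambda_2x_0$ and $\ln(e\lambda_2x_0)\sim\ln(ed)$, so the choice of $\lambda_2$ again gives $\lesssim1/d$. □

The second proposition passes from the factors to their product, with a constant independent of the number of factors.

**Proposition 3.2.** *For $I\in\mathcal P$, let $f_I,G_I\ge0$ belong to $L^p(\mathbb R^{|I|})$, and let $B_I\subset\mathbb R^{|I|}$ be measurable. Assume*

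$$\|G_I\|_p\sim1,\qquad D_t(G_I,f_I)\lesssim\frac1d,\qquad\int_{B_I}G_I^p\lesssim\frac1d,\qquad\int_{B_I^c}G_I^p\gtrsim1.$$

*Put $c_I=\int_{B_I^c}G_I^{p-1}f_I\big/\int_{B_I^c}G_I^p$. If $t$ is below a small constant, then $|c_I-1|\lesssim t/\sqrt d$ and*

$$\Big\|\prod_Ic_IG_I-\prod_If_I\Big\|_p\lesssim t\,\Big\|\prod_If_I\Big\|_p.$$

*Proof.* Let $u=(f_I-G_I)/t$. Use the Cauchy–Schwarz inequality on $\{|u|\le G_I\}$, and $G_I^{p-1}|u|\lesssim\Phi(G_I,u)$ elsewhere. This gives $\int G_I^{p-1}|u|\lesssim d^{-1/2}$, and hence the bound on $c_I$.

Define

$$h_I=\frac{f_I/c_I-G_I}t=\frac u{c_I}+\frac{1/c_I-1}t\,G_I.$$

By Lemma 2.2, $\int\Phi(G_I,h_I)\lesssim1/d$. The choice of $c_I$ gives $\int_{B_I^c}G_I^{p-1}h_I=0$. Therefore

$$\Big|\int G_I^{p-1}h_I\Big|\lesssim\int_{B_I}\big(G_I^p+\Phi(G_I,h_I)\big)\lesssim\frac1d.$$

For $a\ge0$ and $\zeta\in\mathbb C$,

$$|a+\zeta|^p\le a^p+pa^{p-1}\operatorname{Re}\zeta+C\Phi(a,|\zeta|).\tag{3.4}$$

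This is Taylor's formula when $|\zeta|\le a/2$. Otherwise every term is $O(|\zeta|^p)$ and $\Phi(a,|\zeta|)\sim|\zeta|^p$.

Consider the $L^p(\mathbb R^d)$-valued polynomial $F(\zeta)=\prod_I(G_I+\zeta h_I)$. By (3.4), for $|\zeta|\le1$,

$$\|F(\zeta)\|_p^p\le\prod_I\big[(1+C/d)\|G_I\|_p^p\big]\le e^C\|F(0)\|_p^p.$$

By Cauchy's estimates, every coefficient of $F$ has norm $\lesssim\|F(0)\|_p$. So $\|F(t)-F(0)\|_p\lesssim t\|F(0)\|_p$ for $t\le1/2$. For small $t$ this also gives $\|F(0)\|_p\le2\|F(t)\|_p$. Since $F(t)=\prod_I(f_I/c_I)$, multiplying by $\prod_Ic_I$ completes the proof. □

## 4. Proofs

We start with the part common to the two upper bounds. The assumption $\lambda\psi\le c$ makes $n$ as large as we need and gives $d\le n$. By Proposition 3.1, we can fix $t=C\lambda\psi$ such that $t>T(g)+2/n$ for all densities satisfying (1.2). This $t$ is small when $c$ is small.

Write $F\approx F'$ for $D_t(F,F')\lesssim1/d$. By Lemma 2.2, such relations may be reversed, chained, and tensorized with nonnegative functions of bounded $L^p$ norm. We do so only a number of times bounded in terms of $d_0$.

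In each proof we will find an event $\Omega$, determined by $X_1,\dots,X_{2n}$, with $P(\Omega^c)\lesssim n^{-p}$, on which

$$\hat{\mathcal P}\text{ refines }\mathcal P,\qquad g_U\approx f_U\quad(U\in\hat{\mathcal P}),\qquad G_I:=\prod_{U\in S_I}g_U\approx f_I\quad(I\in\mathcal P).\tag{4.1}$$

Here $S_I=\{U\in\hat{\mathcal P}:U\subset I\}$. Condition on observations in $\Omega$, and assume $\|f_I\|_p\ge1/M$ for all $I$.

By Lemma 2.2, $\|g_U\|_p\lesssim1$ and $\|G_I\|_p\sim1$, so $\|g_U\|_p\sim1$. On $\{g_U>2M\}$ we have $g_U>2f_U$, and thus

$$\int_{\{g_U>2M\}}g_U^p\lesssim t^pD_t(f_U,g_U)\lesssim t^p/d.$$

Hence $N_U\le\lceil2M\rceil$ and $\int w_Ug_U\sim1$. Let $\alpha_S=E\prod_{U\in S}w_U(X_{3n,U})$. Proposition 3.2 applies with $B_I=\bigcup_{U\in S_I}\{g_U>N_U\}$, and its constants are

$$c_I=\alpha_{S_I}\Big/\prod_{U\in S_I}\int w_Ug_U.$$

Let $\xi$ be the exponent in (1.6) minus $\sum_I\ln\alpha_{S_I}$. The estimator equals $e^\xi\prod_Ic_IG_I$, so its truncated relative error is

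$$\lesssim t+|\xi|.\tag{4.2}$$

Since $c_I\sim1$, we have $\alpha_{S_I}\gtrsim1$. Also $w_U\le1$ and $\alpha_S=\prod_I\alpha_{S\cap S_I}$. Thus $\alpha_S\sim1$ for all $|S|\le d_0$. By Hoeffding's inequality, the event

$$\Omega'=\{|\hat\alpha_S-\alpha_S|\le\epsilon_n\text{ for all }|S|\le d_0\}$$

fails with probability $\lesssim n^{-p}$. The failure of $\Omega$ or $\Omega'$ adds $O(1/n)$ to the risk, which is negligible.

Let $W_S=\prod_{U\in S}w_U/\alpha_S-1$, a bounded centred function of one observation. Let $\xi_S$ be its empirical mean over the last $n$ observations. On $\Omega'$,

$$\ln\hat\alpha_S-\ln\alpha_S=\xi_S+O(\xi_S^2).\tag{4.3}$$

Write $\|\cdot\|_{(p)}$ for the conditional $L^p$ norm of a random variable. Hoeffding's inequality also gives $\|\xi_S^2\|_{(p)}\lesssim1/n$. The other moment inequalities used below can be found in [16].

### 4.1. Proof of Theorem 1.1

*Upper bound.* Let $\Omega=\{\Delta(\hat\mu_I,f_I)\le A\text{ for all }I\in\mathcal P\}$. Lemma 2.1 bounds the probability of its complement, and (2.2) gives (4.1). The variable $n\sum_I\xi_{\{I\}}$ is a sum of at most $nd$ independent bounded centred variables. By (4.3),

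$$\|\xi\mathbf 1_{\Omega'}\|_{(p)}\lesssim\sqrt{d/n}+d/n\lesssim\psi_1.$$

The result follows from (4.2).

*Lower bound.* Put $\Upsilon(y)=y^{1/p}$ for $y\le1$, and $\Upsilon(y)=y^{1/2}$ for $y\ge1$. Suppose that

$$0<b\le a\le1,\qquad0<v:=(bV^{1/r})^{1/\sigma}\le V\le1/a,\qquad nb^2v\lesssim a\mathcal L(aV).\tag{4.4}$$

We claim that the minimax risk is

$$\gtrsim1\wedge\rho\Upsilon(y),\qquad\text{where }\rho=b/a,\quad y=da^pV.\tag{4.5}$$

Decreasing $b$ preserves (4.4), so we may assume $\rho\Upsilon(y)\le1$. Then $\rho^2y\le1$. Note also that $v\le1$.

*The hypotheses.* Fix a smooth density $\varphi$ supported in $[0,4]$ and equal to $1/2$ on $[1,2]$. On each of the $K\sim d$ blocks of size $\ell$, start from

$$f_0(x)=\frac12\prod_{i=1}^\ell\varphi(-x_i)+\frac a2\prod_{i=1}^\ell\varphi(a^{1/\ell}x_i).$$

On the other blocks use tensor powers of $\varphi$. Let $F_0$ be the resulting density on $\mathbb R^d$. We have $\|f_0\|_p\sim1$, and $f_0$ and its marginals have bounded Besov and sup norms.

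The function $f_0$ equals $2^{-\ell-1}a$ on a cube of volume $1/a$. Cut this cube into equal cubes of volume $v'\sim v$ with $v'\le v/8$. Form $k=\lfloor V/v\rfloor$ disjoint groups of $N=\lfloor8/(aV)\rfloor\ge8$ small cubes.

Fix a nonzero smooth function on $(0,1)$ with compact support and integral zero. A *bump* is its $\ell$-fold tensor power, transported to a small cube and multiplied by $\varepsilon b$. Here $\varepsilon$ is a small constant. A word $\iota\in\{1,\dots,N\}^{Kk}$ selects one cube in each group of each block. Adding bumps on the selected cubes gives a product density $F_\iota$.

The sum of the bumps in one block has $L^r$ norm $\lesssim bV^{1/r}$ and Sobolev $W^m_r$ norm $\lesssim bV^{1/r}v^{-m/\ell}$. By interpolation, its $B^s_{r,1}$ norm is $\lesssim bV^{1/r}v^{-\sigma}=1$. Bumps do not change the proper marginals of a factor. Thus $F_\iota\in\mathcal F^+(\mathcal P)\cap\mathcal F_\ell^+$ for large $M$.

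*Testing.* A Hamming ball of radius $Kk/2$ contains at most $2^{Kk}N^{Kk/2}\le N^{5Kk/6}$ words. So there is a code with at least $N^{Kk/6}>1$ words at mutual distances above $Kk/2$. The Kullback divergence between the laws of the sample under two words is

$$\lesssim nKk\,\varepsilon^2b^2v/a\lesssim\varepsilon^2Kk\ln N.$$

For small $\varepsilon$, this is at most half the logarithm of the size of the code. By Birgé's form of Fano's lemma [14, Corollary 2.18], every decision rule then errs with probability at least $1/(2e+1)$ under some word of the code.

*Separation.* Let $\mathbb Q$ have density $F_0^p/\|F_0\|_p^p$, and write $F_\iota/F_0=\prod_I(1+Y_{I,\iota})$. Under $\mathbb Q$, the variables $Y_{I,\iota}$ are independent. They are centred because $f_0$ is constant on the support of each bump. Moreover

$$|Y_{I,\iota}|\lesssim\rho,\qquad\sum_I\mathbb Q(Y_{I,\iota}\ne0)\lesssim y.$$

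By (3.4), $\|F_\iota\|_p^p\le e^{C\rho^2y}\|F_0\|_p^p\lesssim\|F_0\|_p^p$.

For distinct words $\iota,\iota'$ of the code, put $Z_I=Y_{I,\iota}-Y_{I,\iota'}$ and $Z=\sum_IZ_I$. By independence,

$$E_{\mathbb Q}\Big[\frac{F_\iota-F_{\iota'}}{F_0}\,Z\Big]=\sum_IE_{\mathbb Q}Z_I^2\gtrsim\rho^2y.$$

Let $p'=p/(p-1)$. If $y\ge1$, Rosenthal's inequality of order $p'\vee2$ gives $\|Z\|_{L^{p'}(\mathbb Q)}\lesssim\rho y^{1/2}$. If $y\le1$, this norm is $\lesssim\rho y^{1/p'}$, by Rosenthal's inequality when $p'\ge2$ and by that of von Bahr and Esseen when $p'<2$. Hölder's inequality now gives

$$\|F_\iota-F_{\iota'}\|_p\gtrsim\rho\Upsilon(y)\|F_0\|_p.$$

Together with the testing bound, this proves (4.5).

*The five rates.* Each of the following choices satisfies (4.4).

(i) Take $V=1/a$ and $b=a\wedge n^{-\gamma}a^{1-\theta}$. Then $v\le1\le V$ and $nb^2v\le a$. The values $a=1$, $a=d^{-1/(p-1)}$ and $a=n^{-\gamma/\theta}$ give the lower bounds $1\wedge\psi_1$, $1\wedge\psi_2$ and $1\wedge\psi_4$.

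(ii) If $p^*>2$, then $\psi_3\lesssim\psi_1$. Otherwise $\sigma r<1$, and we take $a=1$, $V=1/d$ and $b=1\wedge\psi_3$. Then $v\le V^{1/(\sigma r)}\le V$ and $nb^2v\le\ln(ed)$. This gives $1\wedge\psi_3$.

(iii) If $p\ge p^*$, take $a=1$, $v=(\ln n/n)^{1/(2\sigma'+1)}$, $b=v^{\sigma'}$ and $V=v^{1\wedge\sigma r}$. Then $nb^2v=\ln n\lesssim\mathcal L(V)$ and $by^{1/p}=\psi_5$. Either $b=1$, or $p>2$ and $\Upsilon(y)\ge y^{1/p}$. In both cases we obtain $1\wedge\psi_5$. □

### 4.2. Proof of Theorem 1.2

*Upper bound.* Let $\mathcal P$ be a partition witnessing $f\in\mathcal F_\ell^+$. Let $\Omega$ be the event that

$$\Delta(\hat\mu_J,f_J)\le A\quad\text{and}\quad\Delta(\hat\mu_{J_1,J_2},f_{J_1}\otimes f_{J_2})\le A$$

for all sets and pairs used in Section 1.2. There are $O(d^{d_0})$ of them, so $P(\Omega^c)\lesssim n^{-p}$ by Lemma 2.1. We verify (4.1) on $\Omega$.

If $J$ meets both a block $I\in\mathcal P$ and its complement, then $(J\cap I,J\setminus I)$ is separated, by independence and the triangle inequality. Thus each linked set lies in a block of $\mathcal P$, and $\hat{\mathcal P}$ refines $\mathcal P$. By (2.2), $g_U\approx f_U$ for all $U\in\hat{\mathcal P}$.

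Next, we show by induction on $|J|$ that

$$f_J\approx\prod_{U\in\hat{\mathcal P}}f_{J\cap U}\qquad(J\subset I\in\mathcal P),\tag{4.6}$$

where $f_\emptyset=1$. This is trivial if $J$ lies in one block of $\hat{\mathcal P}$. Otherwise $J$ is not linked, so it is the union of a separated pair $(J_1,J_2)$. For nonempty $J_i'\subset J_i$, we have $\Delta(f_{J_1'\cup J_2'},f_{J_1'}\otimes f_{J_2'})\le4A$. Both densities satisfy (1.2), so (2.1) gives $f_{J_1'\cup J_2'}\approx f_{J_1'}\otimes f_{J_2'}$. With the induction hypothesis,

$$f_J\approx f_{J_1}\otimes f_{J_2}\approx\prod_U\big(f_{J_1\cap U}\otimes f_{J_2\cap U}\big)\approx\prod_Uf_{J\cap U}.$$

This proves (4.6). Taking $J=I$ and replacing each $f_U$ by $g_U$ gives (4.1).

It remains to bound $\xi$. Define $\kappa_S$ from the $\alpha_{S'}$ as $\hat\kappa_S$ was defined from the $\hat\alpha_{S'}$. Since $\ln\alpha_S=\sum_I\ln\alpha_{S\cap S_I}$, Möbius inversion shows that $\kappa_S=0$ unless $S\subset S_I$ for some $I$, and that

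$$\sum_S\kappa_S=\sum_I\ln\alpha_{S_I}.$$

Consider first $|S|\ge3$. On $\Omega'$ we have $|\hat\kappa_S-\kappa_S|\le\eta\lesssim\sqrt{\ln n/n}$. So the threshold removes every $S$ with $\kappa_S=0$. If $\ell=2$, no such set has $\kappa_S\neq0$. If $\ell\ge3$, there are $O(d)$ of them, each with error at most $2\eta$. Their total error is

$$\lesssim d\sqrt{\ln n/n}\lesssim\psi_1+\chi,$$

because either $d\ln n\le n^{1-2\gamma}$ or $\ln n\lesssim\ln(ed)$.

For $|S|\le2$, use (4.3). The quadratic remainders have total norm $\lesssim d^2/n\le d/\sqrt n$. The linear part is the empirical mean of the centred variable

$$Z=\sum_UW_{\{U\}}+\sum_{\{U,U'\}}\big(W_{\{U,U'\}}-W_{\{U\}}-W_{\{U'\}}\big).$$

If $U$ and $U'$ lie in different blocks of $\mathcal P$, the bracket equals $W_{\{U\}}W_{\{U'\}}$. There are only $O(d)$ other pairs. Hence

$$Z=\tfrac12\Big(\sum_UW_{\{U\}}\Big)^2+O(d).$$

Grouped by the blocks of $\mathcal P$, the inner sum has at most $d$ independent bounded centred terms. Therefore $\|Z\|_{(p\vee2)}\lesssim d$. By the Marcinkiewicz–Zygmund inequality, the empirical mean of $Z$ has norm $\lesssim d/\sqrt n$. Altogether $\|\xi\mathbf 1_{\Omega'}\|_{(p)}\lesssim\psi_1+\chi$, and (4.2) gives the upper bound.

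*Lower bound.* Let $K=\lfloor d/\ell\rfloor$. The construction of Section 4.1, with $K$ blocks of size $\ell$, lies in $\mathcal F_\ell^+$ and gives $1\wedge\psi$. It remains to obtain $1\wedge\chi$.

Now let $F_0=\varphi^{\otimes d}$. Put $\phi=c(\varphi-\int\varphi^2)$, with $c>0$ such that $|\phi|\le1$. Then $\int\phi\varphi=0$. Also $\int\phi\varphi^p>0$, since this is $c$ times the covariance of $\varphi(X)$ and $\varphi(X)^{p-1}$ when $X$ has density $\varphi$.

Arrange $K\ell$ coordinates in $\ell$ rows of length $K$. Let $\pi$ be a uniformly random partition of them into blocks with one coordinate from each row. Put $\Lambda=1$ if $\ell=2$, and $\Lambda=\ln(eK)$ if $\ell\ge3$. Define

$$\varepsilon=\tfrac12\min\Big\{\frac1K,\sqrt{\frac\Lambda n}\Big\},\qquad F_\pi(x)=F_0(x)\prod_{I\in\pi}\Big(1+\varepsilon\prod_{i\in I}\phi(x_i)\Big).$$

For large $M$, all these densities and $F_0$ lie in $\mathcal F_\ell^+$. Clearly $\|F_\pi\|_p\le e\|F_0\|_p$. With $\mathbb Q$ proportional to $F_0^p$,

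$$\frac{\|F_\pi-F_0\|_p}{\|F_0\|_p}\ge E_{\mathbb Q}\Big[\frac{F_\pi}{F_0}-1\Big]=(1+c'\varepsilon)^K-1\gtrsim K\varepsilon\sim1\wedge\chi.\tag{4.7}$$

Let $\pi'$ be an independent copy of $\pi$, and let $O$ be the number of their common blocks. Expand $\int F_\pi F_{\pi'}/F_0$. A term survives only if the blocks chosen from $\pi$ and from $\pi'$ cover the same coordinates. So the integral factors over the blocks of the finest common coarsening of $\pi$ and $\pi'$. A block made of $i$ blocks of $\pi$ contributes at most $1+\varepsilon^{2i}$. Since $nK\varepsilon^4\le1$,

$$\Big(\int\frac{F_\pi F_{\pi'}}{F_0}\Big)^{3n}\le(1+\varepsilon^2)^{3nO}(1+\varepsilon^4)^{3nK/2}\lesssim e^{\Lambda O}.$$

For $i\le K$,

$$E\binom Oi=\binom Ki\Big(\frac{(K-i)!}{K!}\Big)^{\ell-1}\le\frac1{i!}\Big(\frac eK\Big)^{i(\ell-2)}.$$

Hence $Ee^{\Lambda O}\le\exp\{e^\Lambda(e/K)^{\ell-2}\}\lesssim1$.

Thus the likelihood ratio $\mathsf L$ of the mixture of the $F_\pi^{\otimes3n}$ to $F_0^{\otimes3n}$ satisfies $E_0\mathsf L^2\lesssim1$. By the Cauchy–Schwarz inequality, every test between these two laws has total error at least

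$$E_0(1\wedge\mathsf L)\ge(1+E_0\mathsf L^2)^{-1}\gtrsim1.$$

With (4.7), this proves the lower bound. □

### 4.3. Proof of Corollary 1.3

The two proofs of (4.1) used neither the lower bound on $\|f_I\|_p$ nor $\ell\ge2$. On $\Omega$, Lemma 2.2 gives $\|G_I-f_I\|_p\lesssim t$ for every $I$. Replacing one factor at a time then gives $\|G-f\|_p\lesssim t$, since $d$ is fixed.

Off $\Omega$ we have $\|G\|_p\le(\ln n)^d$, so this event contributes $\lesssim n^{-p}(\ln n)^{dp}\lesssim t^p$. Finally, $\lambda_2$ is a constant for fixed $d$, so $t\lesssim\lambda_1\psi$. □
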